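# Learning Multi-Agent Action Models: Rigidity and Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to learn an action model conclusively when several agents observe the action partially and the action can change facts. The answer rests on a dichotomy for deterministic propositional S5 actions over a finite set $P$ of propositions. From each initial valuation, either an action with $m$ events has at most $m$ outcomes, or its outcomes determine its event structure up to bisimulation. In the second case $2^{O(|P|)}$ observations single it out, however large $m$ is. In the first case the worst-case number is a tower of exponentials of height $\Theta(m)$, already for two agents, two propositions and a target without preconditions. The dichotomy also shows that equivalence of such actions is PSPACE-complete. Finally, if one-way functions exist, no polynomial-time learner can predict outcomes, even by choosing its own experiments. One proposition that the action is known to leave alone makes exact learning polynomial.

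&nbsp;

An action model of dynamic epistemic logic (DEL) records what an action does to the facts and what each agent sees of it [2, 3]. Bolander and Gierasimczuk [4] asked when such a model can be inferred from the states before and after its executions. They answered the question for one agent and fully observable propositional actions. A deterministic action of that kind is identified conclusively by $2^{|P|}$ observations, one for each valuation. They left open partial observability, several agents, the complexity of learning, minimal action models, and learners that choose their experiments.

The main difficulty in the multi-agent case is that an epistemic state matters only up to bisimulation. Postconditions overwrite the valuation a world came from, and bisimulation then merges worlds of different origin. An observation therefore does not show which event acted on which world.

In this paper we work out how much is lost in this way, for actions with propositional preconditions. Either the action *collapses* all states with a given actual valuation to a few outcomes, or it is *rigid*, and nothing about its structure is lost (Theorem 1). Rigid actions are determined by few observations. Collapsing actions can hide arbitrary computations, and may need non-elementarily many (Theorem 2). The same analysis gives the complexity of action equivalence with factual change (Theorem 3), and a negative and a positive result on efficient learning (Theorems 4 and 5).

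Section 1 introduces actions and the two action types. Section 2 sets up the learning problem and proves the dichotomy, and Section 3 proves the lower bound. Section 4 treats equivalence and minimal models, and Section 5 treats proactive learning. We close with related work and open questions.

## 1 Multi-agent actions and action types

Fix a finite nonempty set $P$ of propositions and agents $1,\dots,n$, with $n\ge2$. Formulas are built from $P$ with Boolean connectives and operators $K_i$. A *valuation* is a subset of $P$, which we identify with the conjunction of literals describing it.

**Definition 1 (Models and states).** A *model* is a finite set of worlds, each carrying a valuation, with an equivalence relation $\sim_i$ for each agent $i$. The classes of $\sim_i$ are *$i$-classes*. A *state* $(M,w)$ is a model with an actual world, and its valuation is that of $w$.

A *step* moves between two worlds in a class of some agent. Paths, distance and connectedness refer to steps. We write $\simeq$ for bisimilarity and $\simeq_d$ for $d$-bisimilarity, that is, agreement on formulas of modal depth at most $d$. The classes of $\simeq_d$ are *$d$-types*. The *contraction* of a state keeps the connected component of the actual world and identifies bisimilar worlds. A world or state *lies in* a model $Z$ if it is bisimilar to a world of $Z$. We use three standard facts.

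- **(F1)** States are bisimilar iff they are $d$-bisimilar for all $d$. Within a model of at most $m$ worlds, $\simeq_m$ implies $\simeq$.
- **(F2)** The $d$-type of a world depends only on the submodel of worlds at distance at most $d$ from it.
- **(F3)** If a world lies in $Z$, so does every world connected to it.

We often present a model as a bipartite multigraph whose edges carry valuations. The edges are the worlds, the vertices on one side are the 1-classes, and those on the other side are the 2-classes. Unless stated otherwise, any further agents have the relation of agent 2.

**Definition 2 (Actions).** An *action* $\mathcal A$ consists of a finite set of events, an equivalence relation $\sim_i$ on events for each agent, and a set of *designated* events. Each event $e$ has a propositional precondition $pre(e)$ and a postcondition $post(e)$, which is a consistent conjunction of literals. Every valuation must satisfy the precondition of exactly one designated event. We write $|\mathcal A|$ for the number of events.

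Actions are thus deterministic and universally applicable. The other events are alternatives that some agent may consider possible, as in [3]. There is no restriction on what the agents observe.

**Definition 3 (Product update).** The worlds of $M\otimes\mathcal A$ are the pairs $(w,e)$ with $w\models pre(e)$. The valuation of $(w,e)$ is that of $w$ overwritten by $post(e)$, and $(w,e)\sim_i(v,f)$ iff $w\sim_i v$ and $e\sim_i f$. If $s=(M,w)$ satisfies $pre(e)$, the *outcome* $e(s)$ is the state $(M\otimes\mathcal A,(w,e))$. We write $s\otimes\mathcal A$ for the outcome of the applicable designated event.

Two actions *agree on* $s$ if $s\otimes\mathcal A\simeq s\otimes\mathcal B$. They are *equivalent* if they agree on all states over $P$. Because preconditions are propositional, induction on $d$ gives one more fact.

- **(F4)** If $s\simeq_d t$, then $e(s)\simeq_d e(t)$.

**Normal form.** Split each event into one copy for each valuation satisfying its precondition, relating copies as their originals are related. This preserves equivalence, and we may then take $pre(e)$ and $post(e)$ to be valuations. Except in Section 3 we reason about actions in this *normal form*, while $|\mathcal A|$ still counts the original events. We write $a_u$ and $b_u$ for the designated events of $\mathcal A$ and $\mathcal B$ with precondition $u$.

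Two events are *bisimilar* if they are so when normal forms are read as models labelled by the pairs $(pre(e),post(e))$. Bisimilar events have bisimilar outcomes on every state. The converse fails.

**Example 1.** Let $P=\{p\}$. One action makes $p$ false by a single event. Another publicly reveals whether $p$ holds and then makes it false. Their designated events are not bisimilar, but every outcome of either action contracts to the same one-world state. If $P$ contained a second proposition, the actions would be inequivalent, since revealing $p$ could reveal something about it.

### 1.1 Action types

**Definition 4.** An event is *collapsing* if it has finitely many outcomes up to bisimilarity. Otherwise it is *rigid*.

Theorem 1 will explain the second name. Both types are studied with the following construction. To *glue* two disjoint models along an $i$-class of each is to take their union and merge these two classes. If copies of one model are glued along copies of the same class, each world remains bisimilar to its original.

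**Lemma 1 (Bridges).** *Let $(M,w)$ and $(N,y)$ have the same valuation $u$, let $j\in\{1,2\}$, and let $d\ge1$. One can glue a model to the $j$-class of $w$ so that every world of $M$ keeps its $d$-type, and a path of $2d+1$ steps through worlds of valuation $u$ leads from $w$ to a world $y'\simeq_d y$.*

*Proof.* Line up $d+1$ copies of $M$, the first being $M$ itself, followed by $d+1$ copies of $N$. Glue consecutive copies along the classes of their actual worlds, using agents 1 and 2 alternately and starting with $j$. The actual worlds form the path. A step moves at most one place along the line. So the $d$-neighbourhood of the first copy lies within the copies of $M$, and that of the last copy lies within the copies of $N$. Now apply (F2). ∎

If $pre(e)=u$, this path lifts to a path from $(w,e)$ to $(y',e)$ in the product.

**Lemma 2.** *Let $e$ be a collapsing event of $\mathcal A$, and let $Z$ be the contraction of its outcome on the one-world state. Then $Z$ has at most $|\mathcal A|$ worlds, and every outcome of every event connected to $e$ lies in $Z$. In particular, connected events have the same type.*

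*Proof.* The product with a one-world model has at most $|\mathcal A|$ worlds. Choose $d\geq1$ so that $d$-bisimilar outcomes of $e$ are bisimilar. Given $s=(M,w)$, build a bridge from $s$ to the one-world state. The worlds $(w,e)$ and $(y',e)$ are connected, and both are outcomes of $e$. By (F4) and the choice of $d$, the first is bisimilar to $e(s)$ and the second lies in $Z$. By (F3), $e(s)$ lies in $Z$.

Suppose next that all outcomes of $f$ lie in $Z$ and that $f'\sim_i f$. Let $s=(M,w)$ satisfy $pre(f')$. For any $d\ge1$, build a bridge from $s$ to a state whose actual $i$-class contains a world of valuation $pre(f)$. Then $(w,f')$ is connected to an outcome of $f$, so it lies in $Z$. Thus for every $d$, the outcome $f'(s)$ is $d$-bisimilar to a world of $Z$. Since $Z$ is finite, (F1) shows that $f'(s)$ lies in $Z$. Induction along a path of events completes the proof. ∎

## 2 Learning multi-agent action models

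An *observation* of $\mathcal A$ is a state $s$ together with the contraction of $s\otimes\mathcal A$. A *reactive* learner reads a stream that lists all observations in some order. A *proactive* learner chooses each state itself. Following [4], a learner *finitely identifies* the class of actions if, whatever the target and the stream, it eventually stops and outputs an action equivalent to the target. It is given no bound on the number of events.

**Definition 5.** A finite set $T$ of states is a *tell-tale* for $\mathcal A$ if every action that agrees with $\mathcal A$ on $T$ is equivalent to $\mathcal A$.

These are the definite finite tell-tale sets of [4, 15, 17]. A learner of either kind must have seen a tell-tale when it stops, since otherwise it would give the same answer for an inequivalent target. Conversely, if tell-tales can be computed, a learner can enumerate actions and wait until one of them agrees with the data on its own tell-tale.

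Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$.

**Theorem 1 (Dichotomy).** *Let $|\mathcal A|=m$ and let $u$ be a valuation. One can compute a set $T_u$ of states of valuation $u$ with the following properties.*

1. *If $a_u$ is rigid, then $|T_u|\le2^{O(|P|)}$, independently of $m$ and $n$. For every action $\mathcal B$ that agrees with $\mathcal A$ on $T_u$, the events $a_u$ and $b_u$ are bisimilar.*
2. *If $a_u$ is collapsing, then it has at most $m$ outcomes, and $|T_u|\le\mathrm{tow}(m+c)$, where $c$ depends only on $P$ and $n$. Every action that agrees with $\mathcal A$ on $T_u$ agrees with it on all states of valuation $u$.*

*Hence $\bigcup_uT_u$ is a tell-tale for $\mathcal A$.*

### 2.1 Rigid events

We first build a model on which the outcomes of $\mathcal A$ reveal the class they came from. We then show that a competing action, of whatever size, must respect these origins.

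Fix a finite simple bipartite graph $G$ whose edges carry valuations and whose vertices are divided into *inner* and *outer* ones, such that:

- **(G1)** every cycle has length at least 10;
- **(G2)** for every valuation, each vertex has two edges of that valuation to inner vertices and two to outer vertices.

Such a graph exists with $2^{O(|P|)}$ edges. By [10], for every $k\ge2$ there is a $k$-regular graph of girth at least 10 with $k^{O(1)}$ vertices. Take $k=4\cdot2^{|P|}$ and pass to the bipartite double cover. By König's theorem its edges can be properly coloured by the triples $(u,c,t)$, where $u$ is a valuation and $c,t$ are bits. Replace each vertex $C$ by an inner vertex $(C,0)$ and an outer vertex $(C,1)$. Replace each edge $CJ$ of colour $(u,c,t)$ by two edges of valuation $u$, joining $(C,b)$ to $(J,b\oplus t)$ for $b=0,1$.

An edge is *inner* if both its ends are. A *completion* of $G$ is obtained by gluing pairwise disjoint models to outer vertices. Each is glued along a single class, of agent 1 or 2 according to the side of the vertex. This leaves the classes at inner vertices unchanged and creates no shortcuts in $G$.

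Let $a_u$ be rigid, and discard the events not connected to it. By Lemma 2, all remaining events are rigid. An *$i$-cell* is a pair $(C,\varepsilon)$, where $C$ is a vertex of $G$ on the side of agent $i$ and $\varepsilon$ is an $i$-class of events. For any completion $M$, it names an $i$-class of $M\otimes\mathcal A$, which is nonempty by (G2). Two $i$-cells *match* if these classes contain the same worlds up to bisimilarity.

**Lemma 3 (Separation).** *There is a completion in which cells over different vertices never match.*

The idea is that a persistent match between different places would carry information along a chain of copies faster than any path can.

*Proof.* The set of cells is finite and does not depend on the completion. Choose a completion $M$ with as few matching pairs as possible. Suppose that the $i$-cells $\kappa=(C,\varepsilon)$ and $\kappa'=(C',\varepsilon')$ match, with $C\ne C'$. Pick $e\in\varepsilon$ and $e'\in\varepsilon'$.

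By (G1), at most one path of length at most 4 joins $C$ and $C'$ in $G$. By (G2), choose edges $CJ$ and $C'J'$, of valuations $pre(e)$ and $pre(e')$, such that $J$ and $J'$ are outer and are not on that path. Then $J$ and $J'$ are distinct and have no common neighbour. Otherwise there would be a path of length at most 4 from $C$ to $C'$ through one of them. So it takes at least three steps to get from a world of the class $J$ to a world of the class $J'$. Let $j\in\{1,2\}$ be the agent on their side.

Since $e'$ is rigid, some outcome $e'(N,y)$ does not lie in the finite model $M\otimes\mathcal A$. Choose a formula $\varphi$ true at that outcome and false throughout $M\otimes\mathcal A$. Let $d$ exceed both the modal depth of $\varphi$ and the number of worlds of $M\otimes\mathcal A$.

Take copies $M_0,\dots,M_L$ of $M$. Glue $M_t$ to $M_{t+1}$ along the $j$-class $J$ when $t$ is even, and along $J'$ when $t$ is odd. Apply Lemma 1 to this chain, building a bridge at the class $J'$ of $M_0$ from the edge $C'J'$ to $(N,y)$. Call the result $M^*$. Every world of every $M_t$ is $d$-bisimilar in $M^*$ to its original in $M$.

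For each $t$, the model $M^*$ is a completion of the copy of $G$ in $M_t$. The $d$-type of a world determines the $(d-1)$-types in its classes. So by (F4), each cell of this copy contains the same $(d-1)$-types as it did in $M$. By (F1) and the choice of $d$, cells that did not match in $M$ still do not match. By minimality, cells that did match still match. In particular, the copies $\kappa_t$ and $\kappa'_t$ match for every $t$.

For a class $\lambda$ of $M^*\otimes\mathcal A$, let $\delta(\lambda)$ be the least distance from a member of $\lambda$ to a world satisfying $\varphi$. This distance is invariant under bisimulation, so $\delta(\kappa_t)=\delta(\kappa'_t)$. The bridge gives $\delta(\kappa'_0)\le2d+1$. For even $t$, the copies of $(CJ,e)$ in $\kappa_t$ and $\kappa_{t+1}$ are one step apart, so $\delta(\kappa_{t+1})\le\delta(\kappa_t)+2$. For odd $t$ the same holds for $\kappa'$. Hence
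$$\delta(\kappa_L)\le2d+1+2L.$$

On the other hand, by (F4), $\varphi$ is false over all of $M_0,\dots,M_L$. A path from $\kappa_L$ to a $\varphi$-world must therefore cross each of $M_{L-1},\dots,M_1$ between $J$ and $J'$. Thus $\delta(\kappa_L)\ge3(L-1)$. Since $d$ does not depend on $L$, this is a contradiction for large $L$. ∎

*Proof of Theorem 1(1).* Take $M$ from Lemma 3. Let $T_u$ consist of the states $(M,v)$ where $v$ is an inner edge of valuation $u$, and suppose that $\mathcal B$ agrees with $\mathcal A$ on $T_u$.

Call an event $g$ of $\mathcal B$ *faithful* if for every inner edge $v$ of valuation $pre(g)$ there is an event $e$ of $\mathcal A$ with $(v,g)\simeq(v,e)$. The event $b_u$ is faithful by assumption.

*Claim.* Let $g$ be faithful and $g'\sim_i g$. Let $C$ be an inner vertex on the side of $i$, and $w$ any edge at $C$ of valuation $pre(g')$. Then $(w,g')\simeq(x,e')$ for some edge $x$ at $C$ and some event $e'$ of $\mathcal A$, and every such $x$ equals $w$.

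For existence, choose by (G2) an inner edge $v$ at $C$ of valuation $pre(g)$. We have $(v,g)\simeq(v,e)$ for some $e$, and $(w,g')\sim_i(v,g)$. The bisimulation supplies $(x,e')\sim_i(v,e)$. The world $x$ is an edge at $C$ because inner classes were not enlarged.

For uniqueness, write $w=CJ$, and let $j$ be an agent on the side of $J$. By (G2) there is another edge $w_2=C_2J$ with the same valuation as $w$ and with $C_2$ inner. By the existence part, $(w_2,g')\simeq(x_2,e_2)$ for some edge $x_2$ at $C_2$. Since $(w,g')\sim_j(w_2,g')$, the $j$-cells containing $(x,e')$ and $(x_2,e_2)$ match. By Lemma 3, $x$ and $x_2$ have the same end on the side of $j$. That end is a common neighbour of $C$ and $C_2$, so by (G1) it is $J$. Hence $x=w$, which proves the claim.

The claim shows that every event connected to $b_u$ is faithful. For such an event $g$, put $e\approx g$ if $(v,e)\simeq(v,g)$ for some inner edge $v$. Related events have the same precondition and postcondition, and $a_u\approx b_u$. We check that $\approx$ is a bisimulation. Let $v$ witness $e\approx g$, and let $C$ be its end on the side of $i$.

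If $g'\sim_i g$, choose an inner edge $w$ at $C$ of valuation $pre(g')$. There are $e'\sim_i e$ and $x$ at $C$ with $(w,g')\simeq(x,e')$. If instead $e'\sim_i e$ is given, choose an inner edge $x$ at $C$ of valuation $pre(e')$. There are $g'\sim_i g$ and $w$ at $C$ with $(w,g')\simeq(x,e')$. In both cases the claim gives $x=w$, so $e'\approx g'$.

The conclusion of Lemma 3 can be checked on any given completion, so $M$ can be found by search. ∎

### 2.2 Collapsing events

**Lemma 4.** *Let $Z$ be a contracted model with at most $m$ worlds. If every world connected to $x$ is $(m+1)$-bisimilar to a world of $Z$, then $x$ lies in $Z$.*

*Proof.* We show that $\simeq_{m+1}$ is a bisimulation between the component of $x$ and $Z$. From a related pair, a step on either side can be answered on the other, giving a pair $x'\simeq_m z'$. By assumption $x'\simeq_{m+1}z''$ for some $z''$ in $Z$. Then $z'\simeq_m z''$, so $z'=z''$ by (F1). ∎

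*Proof of Theorem 1(2).* Take $Z$ from Lemma 2, which gives the bound on outcomes. Let $W$ be the model whose worlds are the $(m+1)$-types of states. Two types are $i$-related if their actual $i$-classes realise the same $m$-types. For any model $M$, the map $\eta$ sending a world to its type preserves valuations and relations.

Moreover $v\simeq_k\eta(v)$ for all $k\le m+1$, by induction on $k$ for all models together. The forth condition holds because $\eta$ preserves relations. For the back condition, let $\eta(v')\sim_i\eta(v)$, with $v'$ in any model. Some $v''\sim_i v$ has the $m$-type of $v'$, and so $v''\simeq_{k-1}v'\simeq_{k-1}\eta(v')$.

Let $T_u$ consist of the states $(W,t)$ of valuation $u$. If $t_k$ is the number of $k$-types, then $t_{k+1}\le2^{|P|+nt_k}$. This gives the stated bound.

Suppose $\mathcal B$ agrees with $\mathcal A$ on $T_u$, and let $s=(M,w)$ have valuation $u$. If $(v,g)$ is connected to $(w,b_u)$, then $(\eta(v),g)$ is connected to $(\eta(w),b_u)$, so it lies in $Z$. By (F4) and Lemma 4, $b_u(s)$ lies in $Z$. Also
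$$b_u(s)\simeq_{m+1}b_u(W,\eta(w))\simeq a_u(W,\eta(w))\simeq_{m+1}a_u(s).$$
Both ends lie in $Z$, so they are bisimilar by (F1).

Finally, $W$ is computable because S5 satisfiability is decidable. Define $Z$ as in Lemma 2 for an arbitrary $a_u$. The argument just given, applied to $\mathcal A$ itself, shows that $a_u$ is collapsing iff its outcomes on $W$ all lie in $Z$. So we can decide which case of the theorem applies. ∎

## 3 Learning collapsing actions: the lower bound

We now show that the tower cannot be avoided. The tool is an action that evaluates a complicated formula and whose outcome reveals only the truth value. This takes some care in S5: the relations are symmetric, so each part of the computation can also see the parts that depend on it.

Let $p,q\in P$ be distinct. Put $\iota(k)=1$ for odd $k$ and $\iota(k)=2$ for even $k$, and write $\Diamond_k$ for $\neg K_{\iota(k)}\neg$. In a layered graph, the vertices at level $k$ are the classes of agent $\iota(k)$. For $c\in\{1,2\}$, let $\ell_{k,c}$ be the valuation that contains $q$ iff $k$ is odd, contains $p$ iff $c=1$, and contains nothing else.

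**Definition 6 (Networks).** A *network* of height $h$ consists of finite sets of formulas $D_0,\dots,D_h$. Each contains $\bot$ and $\top$, and $D_0$ contains nothing else. Every other member of $D_k$ is a disjunction of formulas
$$\Diamond_k(\psi\wedge(\beta\oplus\beta')),\qquad \psi\text{ propositional},\quad \beta,\beta'\in D_{k-1},$$
where $\oplus$ is exclusive or. Size is measured with shared subformulas counted once.

We abbreviate $\beta\oplus\bot$ to $\beta$ and $\beta\oplus\top$ to $\neg\beta$, and omit conjuncts $\top$. The truth value of a member of $D_k$ is constant on each $\iota(k)$-class.

**Lemma 5.** *For each $h\ge1$ there is a model $Z_h$ with $48h+2$ worlds, including two non-bisimilar worlds $z_0,z_1$, with the following property. From a network of height $h$ and $\varphi\in D_h$ one can construct in polynomial time an action $\mathcal B_\varphi$ such that, for every state $s$,*
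$$s\otimes\mathcal B_\varphi\simeq\begin{cases}(Z_h,z_1)&\text{if }s\models\varphi,\\(Z_h,z_0)&\text{otherwise.}\end{cases}$$

*Proof.* **The model.** A *pattern* is a triple of bits $\tau=(\tau_1,\tau_2,\tau_3)$ with $\tau_1=\tau_2$ or $\tau_3=0$. There are six patterns. A pattern is *active* if $\tau_1\ne\tau_2$.

The vertices of $Z_h$ are the pairs $(k,\tau)$ with $0\le k\le h$. For $k\ge1$ and $c\in\{1,2\}$, an edge $(k,c,\tau,\tau')$ of valuation $\ell_{k,c}$ joins $(k,\tau)$ to $(k-1,\tau')$ exactly when
$$\tau_c=1\quad\text{or}\quad\tau'_3=1.\tag{$*$}$$
Each active vertex at level 0 has one more edge, of valuation $\ell_{0,1}$, to a leaf of its own. Any further agents distinguish no worlds. There are $36-3\cdot4=24$ edges for each $k$ and $c$, so $48h+2$ in all. Let $z_b=(h,1,(b,b,0),(1,1,1))$.

Define
$$\lambda_0=\Diamond_0\ell_{0,1},\qquad\mu_{k,c}=\Diamond_k(\ell_{k,c}\wedge\lambda_{k-1}),\qquad\lambda_k=\mu_{k,1}\oplus\mu_{k,2}.$$
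At each vertex, $q$ separates upward from downward edges. By $(*)$, a vertex $(k,\tau)$ has a downward $c$-edge to an active vertex iff $\tau_c=1$. By induction, $\mu_{k,c}$ holds at $(k,\tau)$ iff $\tau_c=1$, and $\lambda_k$ holds there iff $\tau$ is active. So $\mu_{h,1}$ distinguishes $z_0$ from $z_1$.

**The action.** We repeat the construction with formulas in place of bits. A *gate* at level $k$ is a triple $\Gamma=(\Gamma_1,\Gamma_2,\Gamma_3)$ with $\Gamma_1,\Gamma_2\in D_k$. Its third entry is $\bot$, $\top$, or $\Diamond_k(\psi\wedge\neg\alpha)$, where $\alpha\in D_{k+1}$ and $\psi$ is one of the propositional formulas of the network. We require one of the following:

- $\Gamma_1=\Gamma_2$;
- $\Gamma_3=\bot$;
- $\Gamma_3=\Diamond_k(\psi\wedge\neg\alpha)$, and $\Diamond_{k+1}(\psi\wedge(\Gamma_1\oplus\Gamma_2))$ is a disjunct of $\alpha$, up to the order of $\Gamma_1,\Gamma_2$.

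In the third case, if $\Gamma_1\oplus\Gamma_2$ holds at $w$, it holds throughout the $\iota(k)$-class of $w$. Every $\psi$-world of that class then satisfies $\alpha$ by reflexivity, so $\Gamma_3$ is false at $w$. Thus in all cases the triple $\Gamma(w)$ of truth values is a pattern, and it depends only on the $\iota(k)$-class of $w$. Every pattern is itself a *constant* gate.

Between a gate $\Gamma$ at level $k$ and a gate $\Gamma'$ at level $k-1$ we place an event $(k,c,\Gamma,\Gamma',\psi)$, with precondition $\psi$ and postcondition $\ell_{k,c}$, in either of two cases:

- $\psi=\top$, and one of $\Gamma_c,\Gamma'_3$ is $\top$;
- $\Gamma'_3=\Diamond_{k-1}(\psi\wedge\neg\Gamma_c)$.

In both cases $\psi\to\Gamma_c\vee\Gamma'_3$ is valid. A level-0 gate with $\Gamma_1\ne\Gamma_2$ has the same active pattern at all worlds. It gets one more event, with precondition $\top$ and postcondition $\ell_{0,1}$, leading to a leaf of its own. Gates and leaves are the event classes of agents 1 and 2, and further agents distinguish no events. The designated event is $(h,1,(\varphi,\varphi,\bot),(\top,\top,\top),\top)$.

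**The bisimulation.** For any model $M$, map $M\otimes\mathcal B_\varphi$ to $Z_h$ by
$$(w,(k,c,\Gamma,\Gamma',\psi))\longmapsto(k,c,\Gamma(w),\Gamma'(w)),$$
and map leaf events to the corresponding leaf edges. The image satisfies $(*)$ because $w\models\psi$. The map preserves valuations and relations, and sends the actual world to $z_1$ or $z_0$ according to the truth value of $\varphi$. It remains to prove the back condition.

For further agents it holds because the events on constant gates already cover $Z_h$ over any one world. At leaves, and for leaf edges, it is immediate. So fix a gate $\Gamma$ at level $k$, a world $w$, and a non-leaf edge of $Z_h$ at $(k,\Gamma(w))$. We need a world $v\sim_{\iota(k)}w$ and an event at $\Gamma$ that together map to this edge.

*The edge is $(k,c,\Gamma(w),\tau)$, going down.* If $\tau_3=1$ or $\Gamma_c=\top$, take $v=w$ and the event to the constant gate $\tau$. Otherwise, by $(*)$, some disjunct $\Diamond_k(\psi\wedge(\beta\oplus\beta'))$ of $\Gamma_c$ holds at $w$. Let $v$ be a witness, and put $\gamma=\Diamond_{k-1}(\psi\wedge\neg\Gamma_c)$. As shown above, $\gamma$ is false at $v$. If $\tau=(b,b,0)$, use the gate $(b,b,\gamma)$. If $\tau$ is active, use whichever of $(\beta,\beta',\gamma)$ and $(\beta',\beta,\gamma)$ has value $\tau$ at $v$. The required event to that gate, with precondition $\psi$, is present.

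*The edge is $(k+1,c,\tau,\Gamma(w))$, going up.* If $\tau_c=1$ or $\Gamma_3=\top$, take $v=w$ and the constant gate $\tau$. Otherwise, by $(*)$, $\Gamma_3$ has the form $\Diamond_k(\psi\wedge\neg\alpha)$ and holds at $w$. Let $v$ be a witness. If $\tau=(0,0,b)$, use the gate $(\alpha,\alpha,b)$. If $\tau$ is active, use the gate with $\alpha$ in position $c$, $\top$ in position $3-c$, and $\bot$ in position 3. Again the gate has value $\tau$ at $v$, and the required event with precondition $\psi$ is present. ∎

Let $\mathcal R_h$ be the action whose events and relations are the worlds and relations of $Z_h$. Every event has precondition $\top$ and its own valuation as postcondition, and $z_1$ is designated. This action resets every state to $(Z_h,z_1)$, up to bisimilarity.

**Theorem 2.** *Let $|P|\ge2$ and $h\ge2$. Every tell-tale for the precondition-free action $\mathcal R_h$, which has $48h+2$ events, contains at least $\mathrm{tow}(h-2)$ states. Hence, for fixed $P$ and $n$, the worst-case size of a smallest tell-tale for an action with $m$ events is $\mathrm{tow}(\Theta(m))$.*

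*Proof.* By Lemma 5, $\mathcal B_\varphi$ disagrees with $\mathcal R_h$ exactly on the states falsifying $\varphi$. It is therefore enough to find $\mathrm{tow}(h-2)$ network formulas of height $h$ such that each is false in some state and no two are false in the same state.

Let $X_0=\{*\}$, and let $X_k$ be the set of functions $X_{k-1}\to\{1,2\}$, so that $|X_k|=\mathrm{tow}(k)$. Put $\alpha_*=\bot$, and for $x\in X_k$ put
$$\alpha_x=\bigvee_{y\in X_{k-1}}\Diamond_k(\ell_{k,3-x(y)}\wedge\neg\alpha_y).$$
Consider the graph with levels $X_0,\dots,X_{h-2}$ in which each $x\in X_k$ is joined to each $y\in X_{k-1}$ by an edge of valuation $\ell_{k,x(y)}$. By induction on $k$, the formula $\alpha_x$ is false at a vertex $x'\in X_k$ iff $x'=x$.

For $x\in X_{h-2}$ put
$$\beta_x=\Diamond_{h-1}(\ell_{h-1,1}\wedge\neg\alpha_x),\qquad\varphi_x=\Diamond_h\neg\beta_x\ \vee\bigvee_{x'\ne x}\Diamond_h\beta_{x'}.$$
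A state falsifying $\varphi_x$ satisfies $\beta_x$ and no other $\beta_{x'}$. So no state falsifies two of these formulas. To falsify $\varphi_x$, attach to the vertex $x$ a path of two edges, of valuations $\ell_{h-1,1}$ and $\ell_{h,1}$, and let the second edge be the actual world. The matching upper bound is Theorem 1. ∎

The lower bound holds for reactive and proactive learners, whatever their computing power. It also holds when a teacher who knows the target selects the observations.

## 4 Equivalence and minimal action models

A learner's answer is judged up to equivalence. For rigid events, Theorem 1 reduces this notion to bisimilarity.

**Corollary 1.** *If all designated events of $\mathcal A$ are rigid, then $\mathcal B$ is equivalent to $\mathcal A$ iff $a_u$ and $b_u$ are bisimilar for every $u$. In that case $\mathcal A$ has, up to isomorphism, a unique smallest equivalent action in normal form, computable in time polynomial in the size of its normal form.*

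*Proof.* The first statement follows from Theorem 1(1). For the second, discard the events not connected to a designated event and identify bisimilar events. ∎

**Theorem 3.** *For fixed $n\ge2$ and fixed $P$ with $|P|\ge2$, equivalence of actions is PSPACE-complete.*

*Proof.* **Upper bound.** We treat each valuation $u$ separately. If $a_u$ and $b_u$ are bisimilar, they always have bisimilar outcomes. Otherwise, by Theorem 1, this can happen only if $a_u$ is collapsing.

Let $m=|\mathcal A|$, and let $Z$ be the contraction of the outcome of $a_u$ on the one-world state. For an event $e$ of either action and $z\in Z$, we define a formula $\theta^d_{e,z}$ that holds in $s$ iff $e$ is applicable and $e(s)\simeq_d z$. Let $\theta^0_{e,z}$ be $pre(e)$ if $post(e)$ is the valuation of $z$, and $\bot$ otherwise. Let
$$\theta^{d+1}_{e,z}=\theta^0_{e,z}\wedge\bigwedge_i\Big(\bigwedge_{z'\sim_i z}\neg K_i\neg\bigvee_{f\sim_i e}\theta^d_{f,z'}\ \wedge\bigwedge_{f\sim_i e}K_i\big(pre(f)\to\bigvee_{z'\sim_i z}\theta^d_{f,z'}\big)\Big).$$
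Consider the following formulas:

- $pre(f)\to\bigvee_z\theta^{m+1}_{f,z}$, for each event $f$ connected to $a_u$ or to $b_u$;
- $\theta^{m+1}_{a_u,z}\leftrightarrow\theta^{m+1}_{b_u,z}$, for each $z\in Z$.

If $a_u$ is collapsing and always has the same outcome as $b_u$, then all of them are valid by Lemma 2. Conversely, if all are valid, the outcomes of both events lie in $Z$ by Lemma 4, and coincide by (F1). The formulas have polynomially many distinct subformulas. The tableau procedure of [12] decides multi-agent S5 validity in space polynomial in that number.

**Lower bound.** The action $\mathcal B_\varphi$ is equivalent to $\mathcal R_h$ iff $\varphi$ is valid. We encode a quantified Boolean formula $Q_rx_r\cdots Q_1x_1\,\Phi$, with $\Phi$ in conjunctive normal form, in the manner of Ladner [14]. Let $\pi_k$ be $q$ for odd $k$ and $\neg q$ for even $k$. Write
$$\langle\psi_r,\dots,\psi_{k+1}\rangle\chi\quad\text{for}\quad\Diamond_{r+1}\Diamond_r(\psi_r\wedge\cdots\Diamond_{k+1}(\psi_{k+1}\wedge\chi)\cdots),$$
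which means $\Diamond_{r+1}\chi$ when $k=r$. Let $\varphi$ be the disjunction of the following formulas:

- $\langle\pi_r,\dots,\pi_{k+1}\rangle\neg\Diamond_k\psi$ for $1\le k\le r$, where $\psi=\pi_k$ if $Q_k=\exists$, and $\psi$ ranges over $\pi_k\wedge p$ and $\pi_k\wedge\neg p$ if $Q_k=\forall$;
- $\langle\psi_r,\dots,\psi_1\rangle\top$ for each clause, where $\psi_k$ is $\pi_k$, conjoined with $\neg p$ if the clause contains $x_k$ and with $p$ if it contains $\neg x_k$.

This is a network formula of height $r+1$ and polynomial size. Read the value of $p$ at the step with index $k$ as the value of $x_k$. In a state falsifying $\varphi$, every partial assignment reached extends as the next quantifier demands, and no complete assignment reached falsifies a clause. So the quantified formula is true.

Conversely, suppose it is true. Label the edges of a winning strategy tree in this way, with $q$ giving the parity of the level. Add one edge of valuation $\ell_{r+1,1}$ above the root, and make it the actual world. This state falsifies $\varphi$. Since PSPACE is closed under complement, the theorem follows. ∎

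## 5 Proactive learning

Theorem 2 concerns certainty in the absence of a size bound. One might hope that an efficient learner exists if it is given such a bound and need only be right most of the time. We show that this is unlikely, and then give a simple assumption under which exact learning is efficient.

### 5.1 Learning arbitrary actions

Let $\psi_1,\dots,\psi_r$ be the nonempty valuations, so $r=2^{|P|}-1$. For $x\in\{0,1\}^r$, let $s_x$ be the state with an actual world of valuation $\emptyset$ and one world of valuation $\psi_j$ for each $j$ with $x_j=1$. No agent distinguishes any of these worlds.

**Theorem 4.** *Assume that one-way functions exist. No randomised proactive learner, given $m$ and running in time polynomial in $m$ and $2^{|P|}$, can for every action with at most $m$ events predict its outcome on a fresh, uniformly random $s_x$ with probability at least $2/3$. The learner may experiment on arbitrary states before it sees $x$.*

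*Proof.* By [11, 13], there are pseudorandom functions $F\colon\{0,1\}^r\to\{0,1\}$. They have circuits of polynomial size, and no polynomial-time algorithm with oracle access distinguishes them from random functions with non-negligible advantage. Arrange such a circuit in layers $3,\dots,h$, where $h\ge4$ depends only on $r$. The inputs are in layer 3, and every other gate is a disjunction of possibly negated gates of the preceding layer.

Translate input $j$ as $\Diamond_3\psi_j$. Translate a gate of layer $k$ by putting $\Diamond_k$ before each translated disjunct. Let $\chi\in D_h$ be the translation of the output gate, and put
$$\nu=\bigvee_{j\le r}\ \bigvee_{k\in\{2,3\}}\Diamond_h\cdots\Diamond_{k+1}\big(\Diamond_k\Diamond_{k-1}\psi_j\oplus\Diamond_k\psi_j\big).$$

Suppose $\nu$ is false in $s$. At every world reached by successive steps of agents $\iota(h),\dots,\iota(4)$, the 1-class and the 2-class then contain the same valuations $\psi_j$. This set of valuations is therefore the same at all these worlds. Let $x(s)$ be its characteristic vector. Induction on the layers shows that $s\models\chi$ iff $F(x(s))=1$.

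Take $\mathcal B_{\chi\vee\nu}$ as the target. It has polynomially many events. Its outcome on $s$ is $(Z_h,z_1)$ if $s\models\nu$, and $(Z_h,z_{F(x(s))})$ otherwise. So any experiment can be simulated in polynomial time with at most one query to $F$. On $s_x$, the formula $\nu$ is false and $x(s_x)=x$. A successful learner would thus predict $F(x)$ with probability at least $2/3$. For a random function the same simulation succeeds with probability at most $1/2+\mathrm{poly}(r)2^{-r}$. This contradicts pseudorandomness. ∎

### 5.2 Learning with a marker

Call a proposition a *marker* if it is known to occur in no precondition or postcondition of the target. It might describe a coin that the learner has brought along and that plays no part in the action.

**Theorem 5.** *Let $\mathcal A$ be an action over $P$, and let experiments use one additional marker proposition $p_*$. A learner can conclusively recover the normal form of $\mathcal A$ up to bisimilarity from $2^{|P|}$ fixed experiments, in time polynomial in $|\mathcal A|$ and $2^{|P|}$.*

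*Proof.* Let $r=2^{|P|}$. Take the complete bipartite graph with $r$ vertices on each side. Assign valuations over $P$ to its edges so that every vertex meets each valuation once. These are the *core* edges, and $p_*$ is false on them. Number the vertices $1,\dots,2r$. To vertex $t$ attach, for each valuation $u$, a path of $t+1$ edges of valuation $u$, with $p_*$ true on all but the last edge. The resulting model $M$ has $O(r^3)$ worlds. For each $u$, run the action with a core edge of valuation $u$ as the actual world.

In $M\otimes\mathcal A$, the formula $K_1\neg p_*\vee K_2\neg p_*$ holds exactly over the last edges of the attached paths. Call those worlds *ends*. The worlds over core edges are the remaining $\neg p_*$-worlds.

Take a world $(w,e)$ over a core edge, and $i\in\{1,2\}$. Consider the paths that leave it by an $i$-step, continue through $p_*$-worlds only, and stop at an end. Suppose $w$ meets vertex $t$ on the side of $i$. Every such path contains at least $t$ worlds satisfying $p_*$. Keeping the event $e$ along the attached path of valuation $pre(e)$ gives exactly $t$.

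These descriptions are invariant under bisimulation. So from the contracted outcome the learner can identify the worlds over core edges and find, by breadth-first search, the edge each came from.

The learner takes these worlds as events, with the induced relations. The precondition of an event is the valuation of its edge of origin, and its postcondition is its own valuation over $P$. The actual world is designated. Relate the contracted world $[(w,e)]$ to the event $e$ of $\mathcal A$. This relation is a bisimulation. A step among the new events is matched by a step of $(w,e)$ in the product, and hence by a step of $e$. A step from $e$ to $e'$ is matched using the core edge of valuation $pre(e')$ at the same vertex. The learner outputs the disjoint union of the results for all $u$. ∎

## 6 Conclusions and related work

For deterministic propositional actions, factual change conceals the event structure only when it reduces all states with a given valuation to at most $|\mathcal A|$ outcomes. Outside that case, the number of observations needed to single out an action is polynomial in the number of valuations, as in the single-agent setting. Within it, the number can be non-elementary in the size of the action.

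**Related work.** The learning problem is that of Bolander and Gierasimczuk [4], developed further in [5]. Bolander, Gierasimczuk and Occhipinti Liberman [6] treat partial observability for a single agent, and name the multi-agent case as the goal of this line of research.

For actions without postconditions, equivalence has been studied through action emulation by van Eijck, Ruan and Sadzik [9], Sietsma and van Eijck [18], and Li [16]. That work allows epistemic preconditions, and each updated world still shows the valuation it came from. We know of no earlier structural characterisation of equivalence, or determination of its complexity, when postconditions may overwrite a fixed finite vocabulary.

Several of our tools have precedents. Balcázar, Gabarró and Sántha [1] encode circuits in bisimilarity on directed systems. Lemma 5 uses that idea, but must work with equivalence relations and leave an outcome that does not reveal the circuit. The claim in Section 2.1 resembles the fact that the identity map of a stiff graph is adjacent to no other endomorphism, see [7]. Non-elementary sets of examples also occur in ten Cate and Koudijs's study of modal formulas [8], whereas our targets contain no modal operators. The passage from pseudorandomness to hardness of learning goes back to [11, 19].

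**Further directions.** Theorem 1(1) bounds the number of test states, but the states themselves may be large, and their optimal size is open. It is also open whether one outcome witnessing rigidity can replace the marker in Theorem 5. Our proof of the dichotomy uses reflexivity, symmetry and propositional preconditions, so it does not cover actions on beliefs or actions with epistemic preconditions. Finally, a planning agent can usually experiment only on states reachable from its initial state. It remains to be seen how much rigidity survives that restriction.
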